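\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Ren}{\mathrm{R}_\alpha}
\newcommand{\SD}{\mathbb{S}^{D-1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\SC}{\mathcal{C}}
\newcommand{\av}[1]{\langle #1\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\title{Spherical Cauchy Rigidity: Symmetric KL Divergence Determines the Family}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Kullback-Leibler (KL) divergence between two spherical Cauchy laws does not depend on their order, so the regularizer of a spherical Cauchy variational autoencoder behaves like a squared distance. We prove the converse. In every ambient dimension $D\ge4$, a smooth finite-dimensional model on the sphere that is closed under rotations, contains the uniform law, and has symmetric KL consists of spherical Cauchy laws. Nothing is assumed about the number of parameters, the shape of the densities, or M\"obius invariance. For $D=2,3$ the same holds if the mean vector moves to first order at the uniform law, a condition that cannot be dropped on the circle. KL may be replaced by any single R\'enyi divergence of order other than $1/2$. The proof shows that symmetry forces the conformally invariant kernels of the sharp Hardy-Littlewood-Sobolev inequalities. Smoothness is essential. By convex integration we construct, in every dimension, continuous families with symmetric KL that agree with spherical Cauchy to any prescribed finite order at the uniform law and share no other member with it.
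\end{abstract}

\section{Introduction}

A hyperspherical variational autoencoder needs a family of posteriors on the unit sphere $\SD\subset\R^D$. The family should contain the uniform prior, treat all directions alike, and depend smoothly on finitely many encoder outputs. These requirements leave a very large choice. The von Mises-Fisher, Bingham, Fisher-Bingham, angular central Gaussian, and Poisson kernel-based families all meet them, as does the exponential family generated by the spherical harmonics up to any degree.

\citet{SH} argue for the spherical Cauchy family $\SC$. With $m=D-1$, its densities relative to the uniform probability measure $\upsilon$ are
\begin{equation}
\label{eq:cauchy}
q_a(x)=\left(\frac{1-\|a\|^2}{\|x-a\|^2}\right)^{m},\qquad \|a\|<1 .
\end{equation}
One of their findings is the identity
\begin{equation}
\label{eq:sym}
\KL(q_a\|q_b)=\KL(q_b\|q_a).
\end{equation}
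With a learned prior from the family, the forward and reverse penalties therefore coincide. They describe this symmetry as peculiar to spherical Cauchy, but give no uniqueness statement. It is natural to ask whether another family has it too, perhaps one with lighter tails, or with enough parameters to express anisotropic uncertainty.

We show that for $D\ge4$ there is none. The three requirements above, together with \eqref{eq:sym}, imply \eqref{eq:cauchy}. Symmetry thus decides the number of parameters, the rotational symmetry of each density about its mode, and the exponent $D-1$ of the tails. The same is true of the symmetry of any one R\'enyi divergence, except the order $1/2$, which is symmetric on all pairs of laws. On the circle and on $\mathbb S^2$ we reach the same conclusion for models whose mean vector moves to first order at the uniform law.

The known proof of \eqref{eq:sym} uses the M\"obius group, and a general model comes with no such group. What symmetry does give is a linear relation between each density and its logarithm, with one unknown coefficient for every degree of spherical harmonics. The main work is to determine these infinitely many coefficients. An obstruction of order six shows that the scores at the uniform law must be linear functions. An argument on the lowest-order discrepancy then fixes the whole Taylor series of the model. The resulting relation says that every member attains equality in a sharp Hardy-Littlewood-Sobolev (HLS) inequality, and the equality cases are known.

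No finite part of the Taylor series would suffice. We construct continuous families with symmetric KL that have contact of arbitrarily high finite order with $\SC$ and are not spherical Cauchy. This resembles isometric embeddings of the round sphere, which are rigid when smooth and flexible when only $C^1$.

The symmetry of $\SC$ and the sharp inequalities are due to others. The new results are the converse, its consequence for mean-field models, and the nonsmooth examples. The main text explains each step, and the Appendix contains the proofs.

\section{Related work}

The spherical Cauchy family and its M\"obius closure are developed by \citet{KM}. Classical characterizations of Cauchy laws assume invariance under a large group, projective in \citet{Knight} and conformal in \citet{DS}. Here only rotations are assumed, and conformal invariance is a conclusion.

The closest work on divergences is that of \citet{NO23}. They prove that all $f$-divergences between Cauchy laws on the line or the circle are symmetric, and that the square root of KL embeds in a Hilbert space. They also ask whether symmetry of all $f$-divergences singles out the Cauchy law among location-scale families on the line. Conditions for symmetric KL in such families are discussed by \citet{N19}, and \citet{NO26} reduce divergences in transformation models to maximal invariants. Our question is a spherical counterpart of theirs, posed in all dimensions, for a single divergence, and without a transitive group on the parameters.

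The laws \eqref{eq:cauchy} are the extremals of the sharp HLS inequality \citep{Lieb}, its logarithmic form \citep{CL,Beckner}, and its reversed form \citep{DZ}. \citet{MR} use the logarithmic form to locate phase transitions of mean-field models on spheres. These results start from a given kernel. We have to recover the kernel, and we use the sharp inequalities only after that has been done.

Two techniques are borrowed. Testing identities between harmonics on powers of null vectors is classical, and is routine in the study of crossing symmetry in conformal field theory. The iteration behind our examples follows the idea of \citet{Nash} and \citet{Kuiper}, in which fast oscillations remove a defect through their quadratic effect.

\section{Isotropic models with a symmetric divergence}

Let $D\ge2$ and write $\av{f}=\int f\,d\upsilon$. All densities are relative to $\upsilon$. Rotations are the elements of $SO(D)$ for $D\ge3$ and of $O(2)$ for $D=2$. Let $H_l$ be the space of spherical harmonics of degree $l$, let $\Pi_l$ be the projection onto it, and let $\lambda_l=l(l+D-2)$ be the corresponding eigenvalue of $-\Delta$. The R\'enyi divergence of order $\alpha>0$ is
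\[
\Ren(p\|q)=\frac{1}{\alpha-1}\log\av{p^\alpha q^{1-\alpha}},\qquad \mathrm R_1=\KL .
\]
We call it \emph{symmetric} on a set of densities if $\Ren(p\|q)=\Ren(q\|p)<\infty$ for all $p,q$ in the set.

\subsection{Regular isotropic models}

A set $\M$ of probability densities is a \emph{regular isotropic model} if $\{\log p:p\in\M\}$ is an embedded $C^\infty$ submanifold of $L^2(\upsilon)$ of finite positive dimension that is invariant under rotations, contains $0$, and is bounded in $L^\infty$ near $0$. Isotropy refers to the model as a whole. Its members may be skewed or multimodal.

The tangent space $V$ at $0$ is the space of scores at the uniform law. It is invariant under rotations and orthogonal to constants, so it is a finite sum of spaces $H_n$ with $n\ge1$. We have $H_1\subset V$ exactly when the mean vector $p\mapsto\av{xp}$ has a nonzero differential at the uniform law.

\subsection{The characterization}

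\begin{theorem}
\label{thm:main}
Let $\alpha\in(0,\infty)$ with $\alpha\ne1/2$, and let $\M$ be a regular isotropic model on $\SD$. If $D\in\{2,3\}$, assume also that $H_1\subset V$. Then
\[
\Ren\text{ is symmetric on }\M\quad\Longleftrightarrow\quad\M\subset\SC .
\]
In that case, every probability density $p$ that satisfies $\Ren(p\|q)=\Ren(q\|p)<\infty$ for all $q\in\M$ near the uniform law also belongs to $\SC$.
\end{theorem}

The last statement asks for no regularity of $p$. A family therefore needs to be smooth and isotropic only near the uniform law, and the conclusion reaches all of its members. The extra assumption is needed on the circle. Writing $x$ as a unit complex number, the densities $q_a(x^n)$ form a regular isotropic model with $V=H_n$ and the same divergences as $\SC$. We do not know whether the assumption is needed for $D=3$.

\begin{corollary}
\label{cor:metric}
For $\M$ as in Theorem~\ref{thm:main}, the following are equivalent: \textup{(i)} $\sqrt{\KL}$ is a metric on $\M$, \textup{(ii)} $(\M,\sqrt{\KL})$ embeds isometrically in a Hilbert space, \textup{(iii)} $\M\subset\SC$. When they hold,
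\begin{equation}
\label{eq:energy}
\KL(p\|q)=-m\iint\log\|x-y\|\,(p-q)(x)\,(p-q)(y)\,d\upsilon(x)\,d\upsilon(y),\qquad p,q\in\M .
\end{equation}
\end{corollary}

The new implication is from (i) to (iii). The metric property of $\SC$ is stated by \citet{SH}, and Hilbertian distances of this kind on hyperbolic space go back to \citet{FH}.

\section{From symmetry to the conformal kernel}
\label{sec:steps}

For $\alpha<1$, symmetry of order $\alpha$ is equivalent to symmetry of order $1-\alpha$. We therefore assume $\alpha>1/2$. Throughout this section $\M$ is a regular isotropic model on which $\Ren$ is symmetric. We shrink it to an invariant neighborhood of the uniform law on which the log densities are uniformly bounded. A probability density $p$ is \emph{compatible} if $\Ren(p\|q)=\Ren(q\|p)<\infty$ for all $q$ in this neighborhood. Every member of the original model is compatible, so the task is to show that compatible densities are spherical Cauchy.

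\subsection{Spectral form of the symmetry}

Set
\[
X(p)=\frac{p^\alpha-1}{\alpha},\qquad Y(p)=\frac{p^{1-\alpha}-1}{1-\alpha},
\]
with $Y(p)=\log p$ when $\alpha=1$.

\begin{proposition}
\label{prop:spectral}
If $p$ is compatible and $q\in\M$, then $X(p),Y(p)\in L^1$ and
\begin{equation}
\label{eq:tensor}
\Pi_lX(p)\otimes\Pi_lY(q)=\Pi_lY(p)\otimes\Pi_lX(q),\qquad l\ge1 .
\end{equation}
In particular, for each $l\ge1$ there is a pair $(A_l,B_l)\ne(0,0)$ such that all $p\in\M$ satisfy
\begin{equation}
\label{eq:line}
A_l\,\Pi_lY(p)=B_l\,\Pi_lX(p).
\end{equation}
\end{proposition}

For KL, this says that each harmonic of $\log p$ is proportional to the same harmonic of $p$, with a ratio common to the whole model. So far the ratios are arbitrary. They may be negative or infinite, and they need not define a bounded operator.

\subsection{Only linear scores are possible}

\begin{proposition}
\label{prop:scores}
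If $D\ge4$, then $V=H_1$.
\end{proposition}

This is the step that excludes shape parameters. Follow a curve $\log p_t=th+t^2g_2+\cdots$ in the model, with $h\in H_n$. Symmetry to third order requires $n$ to be odd. The fourth order can be satisfied for every $n$, but only by $g_2=-\|\nabla h\|^2/(2\lambda_n)$. The sixth order then requires $\av{\|\nabla h\|^6}$ to be a linear function of the power spectrum of $h^3$. This is possible for $n=1$ and for no larger odd $n$.

\subsection{Contact of infinite order}

\begin{proposition}
\label{prop:contact}
Let $D\ge2$ and $H_1\subset V$. There are $p_a\in\M$, defined for small $a\in\R^D$, such that
\[
\|\log p_a-\log q_a\|_{L^2}=O(\|a\|^k)\quad\text{for every }k .
\]
Consequently every compatible $p$ satisfies \eqref{eq:line} with
\begin{equation}
\label{eq:AB}
A_l=\frac{m\,(m\alpha+1)_{l-1}}{l!},\qquad B_l=\frac{m\,(m(1-\alpha)+1)_{l-1}}{l!},
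\end{equation}
where $(\cdot)_j$ is the Pochhammer symbol.
\end{proposition}

The proof grades a term of order $k$ in $a$ and harmonic degree $l$ by $k+l$. Smoothness gives $k\ge l$. With this grading, the first discrepancy between $p_a$ and $q_a$ enters the symmetry condition one order before any nonlinear effect. The linear condition it must satisfy has only the zero solution, because $A_l\ne B_l$ for $l\ge2$.

\subsection{Integral equations and structural consequences}

The ratios $B_l/A_l$ are, up to a common factor, the eigenvalues of classical kernels. For $s<m/2$ define
\[
K_su(x)=\frac{\int\|x-y\|^{-2s}u(y)\,d\upsilon(y)}{\int\|x-y\|^{-2s}\,d\upsilon(y)},
\qquad
\Lambda u(x)=-2m\int\log\|x-y\|\,u(y)\,d\upsilon(y).
\]

\begin{proposition}
\label{prop:global}
Let $H_1\subset V$. Every compatible $p$ satisfies
\begin{equation}
\label{eq:integral}
p^{1-\alpha}=K_{m(1-\alpha)}p^\alpha\quad(\alpha\ne1),
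\qquad
\log p-\av{\log p}=\Lambda(p-1)\quad(\alpha=1),
\end{equation}
and belongs to $\SC$.
\end{proposition}

Propositions~\ref{prop:scores} and~\ref{prop:global} give the hard direction of Theorem~\ref{thm:main}. They also yield a converse to the logarithmic HLS inequality. Consider a mean-field model on the sphere at a temperature where the first harmonic, and no other, is critical. For the logarithmic interaction a whole ball of equilibria appears at that one temperature. No other interaction does this.

\begin{corollary}
\label{cor:meanfield}
Let $D\ge2$, and let $K$ be the operator with an integrable kernel $W(x^\top y)$ and eigenvalue $w_l$ on $H_l$. Suppose that $w_1=1$ and $w_l\ne1$ for $l\ge2$. If the uniform density is not isolated in $C(\SD)$ among the solutions of $p=e^{Kp}/\av{e^{Kp}}$, then $W(x^\top y)=-2m\log\|x-y\|+\mathrm{const}$ almost everywhere.
\end{corollary}

\section{Symmetric families without smoothness}

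The argument above uses Taylor expansions of every order at the uniform law. The next result shows that this reflects the problem and not the method.

\begin{theorem}
\label{thm:flex}
For all integers $D\ge2$ and $k\ge2$ there are $r>0$ and positive densities $p_a(x)$, $\|a\|\le r$, jointly continuous and depending only on $\|a\|$ and $a^\top x$, such that
\begin{enumerate}
\item[\textup{(i)}] $\KL(p_a\|p_b)=\KL(p_b\|p_a)$ for all $a,b$,
\item[\textup{(ii)}] $\sup_x|p_a(x)-q_a(x)|=O(\|a\|^k)$, and $p_a$ and $q_a$ have the same moments up to degree $4k$,
\item[\textup{(iii)}] $p_a\notin\SC$ for every $a\ne0$.
\end{enumerate}
\end{theorem}

The construction starts from truncated harmonic expansions $P$ of $q_a$ and $G$ of $\log q_a$. They satisfy the linear relations \eqref{eq:line}, but $G$ is not exactly $\log P$. A fast oscillation in $P$ lowers the local average of $\log P$, by concavity, and can be tuned to cancel the difference. It uses only degrees that were empty before, where the ratio in \eqref{eq:line} is still free to be chosen.

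\section{Discussion}

Among smooth isotropic families through the uniform prior in dimension $D\ge4$, a KL regularizer that is a squared distance is available only with spherical Cauchy. The heavy angular tails come with that choice and cannot be tuned separately. The result also limits extensions. By the last statement of Theorem~\ref{thm:main}, adjoining even one other density to $\SC$, such as a mixture or an anisotropic law outside the family, makes the divergence asymmetric or infinite. This holds in every dimension.

Two cases are not settled here. On $\mathbb S^2$ we have not excluded models whose mean vector is stationary at the uniform law, since both lemmas behind Proposition~\ref{prop:scores} use four coordinates. Families that omit the uniform law or are singular at it, such as Power Spherical, are also outside the theorem. Theorem~\ref{thm:flex} shows that some hypothesis is needed for the singular ones.

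\appendix

\section{Proofs of the rigidity results}

The conventions of Section~\ref{sec:steps} are in force. We write $\|\cdot\|_2$ for the $L^2(\upsilon)$ norm, $\nabla,\Delta$ for the spherical gradient and Laplacian, and $\nabla_E,\Delta_E$ for the Euclidean ones.

\subsection{Expansions and the asymmetry integrand}

Orthogonal projection $\Pi_V$ is an equivariant chart of the manifold of log densities near $0$. Let $v\mapsto g(v)$ be its inverse on a small ball of $V$. It is smooth and equivariant, with $\Pi_Vg(v)=v$ and derivative the inclusion of $V$ at $0$. The values of each Taylor term of $g$ span a finite-dimensional invariant subspace of $L^2$, so they are polynomials in $x$. The functions $g(v)$ are uniformly bounded, and smooth functions are Lipschitz on bounded sets. Hence a smooth function of $g(v)$ and $g(v')$ has an $L^2$ expansion to every order, obtained by formal substitution. All series below are understood in this sense.

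Define
\[
\Psi(y,y')=\frac{6}{\alpha(\alpha-1)}\left[\frac{e^{\alpha y+(1-\alpha)y'}-e^{(1-\alpha)y+\alpha y'}}{2\alpha-1}-e^y+e^{y'}\right]
\]
for $\alpha\ne1$, and $\Psi(y,y')=6(e^y+e^{y'})(y-y')-12(e^y-e^{y'})$ for $\alpha=1$. For probability densities with bounded logarithms,
\begin{equation}
\label{eq:Psi}
\Ren(p\|q)=\Ren(q\|p)\quad\Longleftrightarrow\quad\av{\Psi(\log p,\log q)}=0 .
\end{equation}
Direct calculation gives
\begin{equation}
\label{eq:Psi-facts}
\Psi(y,y')=e^{(y+y')/2}\varphi(y-y'),\qquad
\partial_1\Psi(0,y')=\frac{6}{2\alpha-1}\bigl[X(e^{y'})-Y(e^{y'})\bigr],
\end{equation}
where $\varphi$ is odd and $\varphi(z)=z^3+O(z^5)$.

We also use that every $\Ren$ is symmetric on $\SC$. M\"obius maps act on $\SC$ through the hyperbolic isometries of the parameter ball \citep{KM}. Sending the hyperbolic midpoint of $a$ and $b$ to $0$ turns $(q_a,q_b)$ into a pair $(q_c,q_{-c})$, and $x\mapsto-x$ exchanges these two laws.

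\subsection{Spectral form of the symmetry}

\begin{proof}[Proof of Proposition~\ref{prop:spectral}]
Integrability is automatic for $\alpha<1$. For $\alpha\ge1$ it follows from finiteness of the two divergences between $p$ and the uniform law. For every rotation $Q$ the density $q\circ Q$ lies in $\M$. Symmetry for the pair $(p,q\circ Q)$ shows that
\[
\av{X(p)\,(Y(q)\circ Q)}-\av{Y(p)\,(X(q)\circ Q)}
\]
does not depend on $Q$. The spaces $H_l$ are absolutely irreducible and pairwise inequivalent. For $u\in L^1$, $u'\in L^\infty$, and $f,f'\in H_l$, Schur orthogonality therefore gives
\[
\int\av{u\,(u'\circ Q)}\,\av{f\,(f'\circ Q)}\,dQ=\frac{\av{uf}\av{u'f'}}{\dim H_l}.
\]
For $l\ge1$ the function $\av{f\,(f'\circ Q)}$ has Haar integral zero. Hence
\[
\av{X(p)f}\av{Y(q)f'}=\av{Y(p)f}\av{X(q)f'},
\]
which is \eqref{eq:tensor}. In particular, the planar vectors $(\av{X(p)f},\av{Y(p)f})$ with $p\in\M$ and $f\in H_l$ are pairwise linearly dependent. They lie on one line through the origin, which is \eqref{eq:line}.
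\end{proof}

\subsection{Squares and cubes of a spherical harmonic}

We identify $H_n$ with the homogeneous harmonic polynomials of degree $n$. Its complexification is spanned by the functions $(\xi^\top x)^n$ with $\xi\in\mathbb C^D$ null, that is, $\xi^\top\xi=0$. If $P=\sum_i\|x\|^{2i}P_{N-2i}$ is homogeneous of degree $N$, with $P_l\in H_l$, then
\begin{equation}
\label{eq:triangular}
\Delta_E^jP=\sum_{i\ge j}c_{ij}\|x\|^{2(i-j)}P_{N-2i},\qquad c_{ij}>0 .
\end{equation}
Thus, for any invariant inner products on homogeneous polynomials, the squared norms of the $\Delta_E^jP$ and the numbers $\|\Pi_{N-2i}P\|_2^2$ are related by an invertible triangular matrix.

\begin{lemma}
\label{lem:quartic}
Let $D\ge4$ and $n\ge1$, and let $l$ range over $0,2,\ldots,2n$.
\begin{enumerate}
\item[\textup{(i)}] The maps $h\mapsto\Pi_l(h^2)$ are nonzero on $H_n$, and they span the equivariant quadratic maps $H_n\to L^2$.
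\item[\textup{(ii)}] $\sum_lr_l\|\Pi_l(h^2)\|_2^2=0$ for all $h\in H_n$ if and only if $r_l=c(3\lambda_l-4\lambda_n)$ for a constant $c$.
\end{enumerate}
\end{lemma}

\begin{proof}
For null $\xi,\eta$ with $\xi^\top\eta\ne0$ and $j\le n$, the polynomial $\Delta_E^j[(\xi^\top x)^n(\eta^\top x)^n]$ is a nonzero multiple of $(\xi^\top x)^{n-j}(\eta^\top x)^{n-j}$. This is not divisible by the irreducible polynomial $\|x\|^2$. By \eqref{eq:triangular} and polarization, $\Pi_{2n-2j}(h^2)$ is not identically zero.

Now polarize an equivariant quadratic map $H_n\to H_k$, evaluate it on the harmonic parts of $(\xi^\top x)^n$ and $(\eta^\top x)^n$, and pair the result with $(\zeta^\top x)^k$. This gives an invariant polynomial in three vectors. Since $D>3$, it is a polynomial in their inner products. On null vectors, homogeneity makes it a multiple of $(\xi^\top\eta)^{n-k/2}(\xi^\top\zeta)^{k/2}(\eta^\top\zeta)^{k/2}$ if $k\in\{0,2,\ldots,2n\}$, and zero otherwise. These values determine the map, which proves (i).

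The relation in (ii) holds because
\[
\sum_l\lambda_l\|\Pi_l(h^2)\|_2^2=4\av{h^2\|\nabla h\|^2}=\tfrac43\av{\nabla(h^3)^\top\nabla h}=\tfrac43\lambda_n\av{h^4}.
\]
It remains to show that the space of relations has dimension at most one. Use the invariant pairing $[P,P']=(P(\partial)P')(0)$. By \eqref{eq:triangular} we may write a relation as $\sum_{j=0}^nc_j[\Delta_E^jh^2,\Delta_E^jh^2]=0$. Take $h_i=(\xi_i^\top x)^n/n!$ for null $\xi_1,\ldots,\xi_4$, and set
\[
\xi_{ij}=\xi_i^\top\xi_j,\qquad s_1=\xi_{12}\xi_{34},\qquad s_2=\xi_{13}\xi_{24},\qquad s_3=\xi_{14}\xi_{23}.
\]
Since $[e^{\xi^\top x},e^{\eta^\top x}]=e^{\xi^\top\eta}$, the number $[\Delta_E^j(h_1h_2),\Delta_E^j(h_3h_4)]$ is the part of $(4s_1)^j\exp(\xi_{13}+\xi_{14}+\xi_{23}+\xi_{24})$ of degree $n$ in each vector, namely
\[
(4s_1)^j\sum_{k+k'=n-j}\frac{s_2^k\,s_3^{k'}}{(k!\,k'!)^2}.
\]
The polarized relation is the sum over the three pairings of $\{1,2,3,4\}$. Every complex symmetric $4\times4$ matrix is a Gram matrix in $\mathbb C^D$, so $s_1,s_2,s_3$ are arbitrary. With $f(j)=4^jj!^2c_j$, comparison of coefficients gives
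\[
f(i)+f(j)+f(k)=0\quad\text{whenever }i+j+k=n .
\]
The triples $(i+1,j,0)$ and $(i,j,1)$ show that $f$ is affine. Then $f(i)$ is a multiple of $3i-n$.
\end{proof}

Let $\mathcal Q$ be the linear span of the functions $h\mapsto\|\Pi_l(h^3)\|_2^2$ on $H_n$. From $\Delta h^3=6h\|\nabla h\|^2-3\lambda_nh^3$ we obtain
\begin{equation}
\label{eq:hgrad}
\Pi_l\bigl(h\|\nabla h\|^2\bigr)=\frac{3\lambda_n-\lambda_l}{6}\,\Pi_l(h^3).
\end{equation}

\begin{lemma}
\label{lem:sextic}
If $D\ge4$ and $n\ge3$ is odd, then $h\mapsto\av{\|\nabla h\|^6}$ does not belong to $\mathcal Q$.
\end{lemma}

\begin{proof}
\emph{Reduction to $D=4$.} On the sphere, $\|\nabla_Eh\|^2=\|\nabla h\|^2+n^2h^2$. By \eqref{eq:hgrad}, the difference $\av{\|\nabla_Eh\|^6}-\av{\|\nabla h\|^6}$ lies in $\mathcal Q$. By \eqref{eq:triangular}, the lemma therefore fails exactly when $\av{\|\nabla_Eh\|^6}$ is a linear combination of the functions $\av{(\Delta_E^jh^3)^2}$. The integrands are homogeneous polynomials, so the spherical averages may be replaced by standard Gaussian expectations. An identity between these restricts to polynomials in four coordinates. We may thus assume $D=4$.

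\emph{Restriction to great circles.} Let $(x,v)$ be a uniformly random orthonormal pair, and put $\gamma(\theta)=x\cos\theta+v\sin\theta$. Regard a complex tensor $T\in H_n^{\otimes6}$ as a function of six points, and let $T^{\rm sym}$ be its average over permutations of the points. Define
\[
\tau_T(\theta_1,\ldots,\theta_6)=\E\,T^{\rm sym}\bigl(\gamma(\theta_1),\ldots,\gamma(\theta_6)\bigr),
\]
\[
\kappa_T(\cos\theta)=\tau_T(0,0,0,\theta,\theta,\theta),\qquad J(T)=\partial_1\cdots\partial_6\tau_T(0).
\]
For $T=h^{\otimes6}$, with $C_l^{(\nu)}$ the Gegenbauer polynomials,
\[
\kappa_T(t)=\sum_l\|\Pi_l(h^3)\|_2^2\,\frac{C_l^{(1)}(t)}{l+1},\qquad J(T)=\tfrac17\av{\|\nabla h\|^6}.
\]
These tensors span the symmetric ones, so every $\kappa_T$ is an odd polynomial of degree at most $3n$. Suppose the lemma fails. Then there is a linear functional $\Phi$ with
\begin{equation}
\label{eq:Phi}
J(T)=\Phi(\kappa_T)\quad\text{for all }T .
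\end{equation}
Let $\mathcal P$ be the space of odd polynomials of degree at most $3n$ that are divisible by $(1-t^2)^3$. It has dimension $(3n-5)/2$. For $\kappa\in\mathcal P$ put $\omega(\kappa)=\lim_{\theta\to0}\kappa(\cos\theta)/\theta^6$. We show that $\Phi=-20\omega$ on $\mathcal P$, and then give a tensor that contradicts this.

\emph{Products of pairs.} Let $U_1,U_2,U_3\in H_n^{\otimes2}$ be symmetric and vanish on the diagonal, and take $T=U_1(x_1,x_2)U_2(x_3,x_4)U_3(x_5,x_6)$. Up to cubic terms, $U_i(\gamma(\theta),\gamma(\theta'))=u_i(\theta-\theta')^2$, with $u_i$ depending on $(x,v)$. Hence $J(T)=-8\,\E u_1u_2u_3$. Of the $20$ ways to place three copies of $\gamma(\theta)$ in the six arguments, $8$ split every pair and the others give zero. Therefore
\begin{equation}
\label{eq:pairs}
\kappa_T(\cos\theta)=\tfrac25\,\E\prod_{i=1}^3U_i\bigl(x,\gamma(\theta)\bigr),\qquad
\kappa_T\in\mathcal P,\qquad J(T)=-20\,\omega(\kappa_T).
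\end{equation}
We claim that these $\kappa_T$ span $\mathcal P$.

Identify $\R^4$ with the quaternions and write $\bar xy=t+w$, where $t=x^\top y$ and $w\in\R^3$. For even $j$ with $2\le j\le n-1$, and $P_j$ the Legendre polynomial, let
\[
U^{(j)}(x,y)=C_{n-j}^{(j+1)}(t)\,\|w\|^jP_j(w_1/\|w\|).
\]
This is a standard harmonic of degree $n$ evaluated at $\bar xy$, so it lies in $H_n$ in each variable. It vanishes on the diagonal, and it is symmetric because exchanging $x$ and $y$ changes the sign of $w$. For $U_i=U^{(j_i)}$, formula \eqref{eq:pairs} gives
\[
\kappa_T(t)=\tfrac15\,(1-t^2)^{(j_1+j_2+j_3)/2}\prod_{i=1}^3C_{n-j_i}^{(j_i+1)}(t)\int_{-1}^1P_{j_1}P_{j_2}P_{j_3}.
\]
Choose the $j_i$ to differ by at most $2$. They then satisfy the triangle inequalities and have even sum, so the integral is positive \citep{Adams}. Each Gegenbauer factor is odd and is nonzero at $t=1$. For each $k=3,\ldots,3(n-1)/2$ we thus obtain a multiple of $t^3$ that vanishes to order exactly $k$ at $t=1$. These $\dim\mathcal P-1$ polynomials span the hyperplane $\kappa'(0)=0$ of $\mathcal P$.

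It remains to find a product of pairs with $\kappa_T'(0)\ne0$. Write a quaternion as $x=z(x)+\mathbf j\,z'(x)$ with complex coordinates $z,z'$. Then
\[
\bar xy=\zeta+\mathbf j\,\delta,\qquad \zeta=t+\mathrm iw_1,\qquad \delta=\delta(x,y)=z(x)z'(y)-z'(x)z(y),
\]
with $|\zeta|^2+|\delta|^2=1$ and $z(y)=z(x)\zeta-\overline{z'(x)}\,\delta$. Set $N=n-2$ and take
\[
U_1=U^{(2)},\qquad U_2=\delta^2z(x)^Nz(y)^N,\qquad U_3=\overline{U_2}.
\]
Here $U_2$ is holomorphic of degree $n$ in each point, hence harmonic. For $y=\gamma(\theta)$ the point $x$ is uniform and independent of $\bar xy$. Replacing $x$ by a Gaussian vector and applying Wick's formula shows that the conditional mean of $|z(x)z(y)|^{2N}$ given $\bar xy$ is a positive constant times $\sum_k\binom Nk^2|\zeta|^{2k}$. At $t=0$ the variable $w_1$ is uniform on $[-1,1]$, and $C_{n-2}^{(3)}$ has a simple zero there. So $\kappa_T'(0)$ is a nonzero multiple of $\sum_k\binom Nk^2I_k$, where
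\[
I_k=\int_0^1(3s^2-1)(1-s^2)^2s^{2k}\,ds=\frac{32(k-1)}{(2k+1)(2k+3)(2k+5)(2k+7)} .
\]
In units of $32/105$, the values $I_0,\ldots,I_3$ are $-1,\,0,\,1/33,\,10/429$, and all later values are positive. The sum is $-1$ for $N=1$ and $-1+9/33+10/429<0$ for $N=3$. For $N\ge5$ it is at least $-1+100/33>0$. It never vanishes, which proves the claim. Hence $\Phi=-20\omega$ on $\mathcal P$.

\emph{A product of triples.} With $\{i,j,k\}=\{1,2,3\}$ in each factor, define
\[
W(x_1,x_2,x_3)=\prod_{i=1}^3z(x_i)^{n-3}\bigl[\delta(x_i,x_j)z(x_k)+\delta(x_i,x_k)z(x_j)\bigr].
\]
It is holomorphic of degree $n$ in each point. Since $\delta(\gamma(\theta),\gamma(\theta'))=\delta(x,v)\sin(\theta'-\theta)$, its restriction to $\gamma$ equals $c\,e(\theta_1,\theta_2,\theta_3)$ up to quartic terms, where
\[
e=\prod_{i=1}^3(\theta_j+\theta_k-2\theta_i),\qquad c=\delta(x,v)^3z(x)^{3n-6},\qquad \E|c|^2>0 .
\]
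The coefficient of $\theta_1\theta_2\theta_3$ in $e$ is $-12$. Also $e(0,0,\theta)=-2\theta^3$, $e(0,\theta,\theta)=2\theta^3$, and $e(\theta,\theta,\theta)=0$. For $T=W(x_1,x_2,x_3)\overline{W(x_4,x_5,x_6)}$ it follows that $\kappa_T\in\mathcal P$ and
\[
J(T)=144\,\E|c|^2,\qquad \omega(\kappa_T)=-\tfrac{18}{20}\cdot4\,\E|c|^2 .
\]
Thus $\Phi(\kappa_T)=72\,\E|c|^2\ne J(T)$, contrary to \eqref{eq:Phi}.
\end{proof}

\subsection{Exclusion of nonlinear scores}

\begin{proof}[Proof of Proposition~\ref{prop:scores}]
Suppose $H_n\subset V$ with $n\ge2$. For $h\in H_n$ write
\[
g(th)=th+t^2g_2+t^3g_3+t^4g_4+\cdots .
\]
Each $g_j$ is an equivariant polynomial of degree $j$ in $h$, and $\Pi_ng_j=0$ for $j\ge2$. We expand the identity $\av{\Psi(g(sh),g(th))}=0$ in $(s,t)$ using \eqref{eq:Psi-facts}.

Degree three gives $\av{h^3}=0$ on $H_n$, hence $\Pi_n(h^2)=0$ by polarization. By Lemma~\ref{lem:quartic}(i), $n$ is odd.

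Degree four gives $6\av{h^2g_2}+\av{h^4}=0$. By Lemma~\ref{lem:quartic}(i) we can write $g_2=\frac12\sum_lb_l\Pi_l(h^2)$, and the normalization $\av{e^{g(th)}}=1$ gives $b_0=-1$. Then $\sum_l(3b_l+1)\|\Pi_l(h^2)\|_2^2=0$, so Lemma~\ref{lem:quartic}(ii) yields $b_l=\lambda_l/(2\lambda_n)-1$. Together with \eqref{eq:hgrad}, this gives
\begin{equation}
\label{eq:g2}
g_2=-\frac{\Delta h^2}{4\lambda_n}-\frac{h^2}{2}=-\frac{\|\nabla h\|^2}{2\lambda_n},
\qquad
\Pi_l(hg_2)=\frac{\lambda_l-3\lambda_n}{12\lambda_n}\,\Pi_l(h^3).
\end{equation}

Next we show that $\av{g_3\,\Pi_l(h^3)}\in\mathcal Q$ for every $l$. It is zero for $l=n$ and for even $l$. For the other $l$, the coefficient of $t^3$ in \eqref{eq:line} reads
\[
A_l\Pi_l\Bigl(g_3+(1-\alpha)hg_2+\tfrac{(1-\alpha)^2}{6}h^3\Bigr)=B_l\Pi_l\Bigl(g_3+\alpha hg_2+\tfrac{\alpha^2}{6}h^3\Bigr).
\]
If $A_l\ne B_l$, then \eqref{eq:g2} shows that $\Pi_lg_3$ is a fixed multiple of $\Pi_l(h^3)$. If $A_l=B_l$, then $\Pi_l(hg_2+h^3/6)=0$. By \eqref{eq:g2} this means $(\lambda_l-\lambda_n)\Pi_l(h^3)=0$, so $\Pi_l(h^3)=0$. The assertion holds in both cases. Using \eqref{eq:g2} once more, we conclude that
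\begin{equation}
\label{eq:five}
\av{hg_2g_3},\quad\av{h^3g_3},\quad\av{h^2g_2^2},\quad\av{h^4g_2},\quad\av{h^6}
\end{equation}
all belong to $\mathcal Q$.

Since $\Psi$ vanishes to third order, degree six of the identity has the form
\[
3(s-t)^2(s^4-t^4)\av{h^2g_4}+(s^2-t^2)^3\av{g_2^3}+\cdots=0,
\]
where the omitted terms are the quantities \eqref{eq:five} multiplied by fixed polynomials in $(s,t)$. This is a polynomial identity, so we may set $(s,t)=(1,\mathrm i)$ and take real parts. The first term disappears, and we obtain $\av{g_2^3}\in\mathcal Q$. By \eqref{eq:g2}, this contradicts Lemma~\ref{lem:sextic}. Since $V\ne0$, we have $V=H_1$.
\end{proof}

\subsection{Contact of infinite order}

\begin{proof}[Proof of Proposition~\ref{prop:contact}]
Write
\[
\ell_a=\log q_a=m\log(1-\|a\|^2)-m\log(1+\|a\|^2-2a^\top x).
\]
Define $\log p_a=g(\Pi_1\ell_a)$ and $e_a=\log p_a-\ell_a$. The map $a\mapsto e_a$ is smooth and equivariant, with $e_0=0$ and $\Pi_1e_a=0$.

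Let $Z_l^a=\Pi_l[(2a^\top x)^l]$. It is nonzero for $a\ne0$, and it is harmonic and homogeneous of degree $l$ in $a$. An equivariant polynomial map $\R^D\to H_l$, homogeneous of degree $k$, takes at $a$ a value fixed by the stabilizer of $a$. It therefore equals $c\|a\|^{k-l}Z_l^a$. For $c\ne0$ this is a polynomial only if $k-l$ is even and nonnegative, since $\|a\|^2$ divides no nonzero harmonic polynomial. The Taylor series of $e_a$ is thus
\[
e_a\sim\sum_{j,l\ge0}c_{j,l}\|a\|^{2j}Z_l^a,\qquad c_{0,0}=0,\quad c_{j,1}=0 .
\]
Suppose it is not zero, and let $w\ge1$ be the least value of $j+l$ with $c_{j,l}\ne0$. All terms of $e_a$ have degree at least $w$ in $a$.

Both $\av{\Psi(\ell_a+e_a,\ell_b+e_b)}$ and $\av{\Psi(\ell_a,\ell_b)}$ vanish by \eqref{eq:Psi}. Subtract them and expand in $(e_a,e_b)$. The second derivatives of $\Psi$ vanish at the origin, so the nonlinear terms have total degree at least $2w+1$ in $(a,b)$. As $\Psi$ is antisymmetric, the linear term is $L(a,b)-L(b,a)$, where
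\[
L(a,b)=\av{e_a\,\partial_1\Psi(\ell_a,\ell_b)} .
\]
Hence the part $L_{2w}$ of $L$ of total degree $2w$ is symmetric in $a$ and $b$.

Let $\psi_k(u,u')$ be the homogeneous part of degree $k$ of $\partial_1\Psi(-m\log(1-u),-m\log(1-u'))$. The part of $\partial_1\Psi(\ell_a,\ell_b)$ of degree $k$ in $(a,b)$ equals $\psi_k(2a^\top x,2b^\top x)$ plus a polynomial in $x$ of degree less than $k$. It is orthogonal to $H_l$ when $k<l$. The term $(j,l)$ of $e_a$ therefore first contributes to $L$ in degree $2j+2l$, and
\begin{equation}
\label{eq:L}
L_{2w}(a,b)=\sum_{l=0}^wc_{w-l,l}\|a\|^{2(w-l)}\av{Z_l^a\,\psi_l(2a^\top x,2b^\top x)} .
\end{equation}
This polynomial has degree at most $w$ in $b$. Being symmetric of total degree $2w$, it must be homogeneous of degree exactly $w$ in $b$. It also vanishes at $a=b$, because $\partial_1\Psi(y,y)=0$.

The numbers $A_l,B_l$ in \eqref{eq:AB} are the coefficients of $u^l$ in $X((1-u)^{-m})$ and $Y((1-u)^{-m})$. By \eqref{eq:Psi-facts},
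\[
\psi_l(0,1)=\frac{6(A_l-B_l)}{2\alpha-1}>0\qquad(l\ge2),
\]
since $|m(1-\alpha)+i|<m\alpha+i$ for $i\ge1$. Let $l$ be the largest index with $c_{w-l,l}\ne0$, and suppose $l\ge2$. The part of \eqref{eq:L} of degree $l$ in $b$ is
\[
c_{w-l,l}\,\psi_l(0,1)\,\|a\|^{2(w-l)}\av{Z_l^aZ_l^b},
\]
which is nonzero at $a=b\ne0$. By homogeneity in $b$ it is all of $L_{2w}$, and this contradicts $L_{2w}(a,a)=0$.

Since $c_{w-1,1}=0$, the only nonzero coefficient with $j+l=w$ is $c_{w,0}$. All terms of $e_a$ now have degree at least $w+1$. The degree count used for \eqref{eq:L} gives
\[
0=\av{p_a-q_a}=\av{q_ae_a}+O(\|a\|^{2w+2})=c_{w,0}\|a\|^{2w}+O(\|a\|^{2w+1}),
\]
a contradiction. So the Taylor series of $e_a$ vanishes.

It follows that $\Pi_lX(p_a)=A_lZ_l^a+O(\|a\|^{l+1})$ and $\Pi_lY(p_a)=B_lZ_l^a+O(\|a\|^{l+1})$. Take $q=p_a$ in \eqref{eq:tensor}, divide by $\|a\|^l$, and let $a\to0$ along a ray. This gives \eqref{eq:line} with the coefficients \eqref{eq:AB} for every compatible $p$.
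\end{proof}

\subsection{Sharp inequalities and the global conclusion}

By the Funk-Hecke formula \citep[see][]{Beckner}, $K_s$ acts on $H_l$ by $(s)_l/(m-s)_l$, and $\Lambda$ acts on $H_l$, $l\ge1$, by $m(l-1)!/(m)_l$. We use three published inequalities for a probability density $p$ on $\SD$:
\begin{align}
\av{p^\alpha K_{m(1-\alpha)}p^\alpha}&\le1,&&\tfrac12<\alpha<1,\label{eq:hls}\\
\av{(K_{m(1-\alpha)}p^\alpha)^{1/(1-\alpha)}}&\le1,&&\alpha>1,\label{eq:rhls}\\
\av{(p-1)\Lambda(p-1)}&\le2\av{p\log p},&&\av{p\log p}<\infty.\label{eq:lhls}
\end{align}
In each of them equality holds if and only if $p\in\SC$. Inequality \eqref{eq:hls} is the spherical form of \citet[Theorem~3.1]{Lieb}, and \eqref{eq:rhls} is \citet[Theorem~1.2]{DZ}, both applied to $p^\alpha\in L^{1/\alpha}$. Inequality \eqref{eq:lhls} is due to \citet{CL} and \citet{Beckner}. The extremal densities are usually written as multiples of $(1-\eta^\top x)^{-m}$ with $\|\eta\|<1$, which is \eqref{eq:cauchy} for $\eta=2a/(1+\|a\|^2)$.

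\begin{proof}[Proof of Proposition~\ref{prop:global}]
For $\alpha\ne1$, Proposition~\ref{prop:contact} gives
\[
\Pi_l(p^{1-\alpha})=\frac{(m(1-\alpha))_l}{(m\alpha)_l}\,\Pi_l(p^\alpha),\qquad l\ge1 .
\]
The case $l=0$ is the symmetry between $p$ and the uniform law. An integrable function is determined by its harmonic components, so the first equation in \eqref{eq:integral} holds. Substituting it in \eqref{eq:hls} or \eqref{eq:rhls} makes the left side equal to $\av p=1$. Hence $p\in\SC$.

For $\alpha=1$ we have $B_l/A_l=m(l-1)!/(m)_l$, which gives the second equation. Therefore
\[
\av{(p-1)\Lambda(p-1)}=\av{(p-1)\log p}=\KL(p\|1)+\KL(1\|p)=2\av{p\log p}.
\]
Equality holds in \eqref{eq:lhls}, so $p\in\SC$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Symmetry on $\SC$ was recalled after \eqref{eq:Psi-facts}. Conversely, let $\Ren$ be symmetric on $\M$. We have $H_1\subset V$, by assumption if $D\le3$ and by Proposition~\ref{prop:scores} otherwise. Every member of $\M$, and every density in the last statement of the theorem, is compatible for a sufficiently small neighborhood. Proposition~\ref{prop:global} applies to each.
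\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:metric}]
Clearly (ii) implies (i), and (i) implies (iii) by Theorem~\ref{thm:main}. Under (iii), symmetry and \eqref{eq:integral} give
\[
2\KL(p\|q)=\av{(p-q)(\log p-\log q)}=\av{(p-q)\Lambda(p-q)} .
\]
This is \eqref{eq:energy}. The eigenvalues of $\Lambda$ are positive for $l\ge1$, which gives (ii).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:meanfield}]
For $u=\log p-\av{\log p}$ the equation is $u=K(e^u/\av{e^u}-1)$. It is analytic on the continuous functions of mean zero. The operator $K$ is compact there, and the linearization $I-K$ has kernel $H_1$. By the analytic implicit function theorem, the component of the equation orthogonal to $H_1$ has a unique small solution $u(v)=v+O(\|v\|^2)$ with $\Pi_1u(v)=v$, and $u(v)$ is equivariant. By equivariance, the remaining component reduces to one scalar analytic equation along a line of $H_1$. Its zeros accumulate at $0$ by assumption, so it vanishes identically. The small solutions therefore form a regular isotropic model with $V=H_1$.

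Each solution is a critical point of $F(p)=\av{p\log p}-\frac12\av{(p-1)K(p-1)}$ among densities, so $F$ is constant on this connected model. For two solutions,
\[
\KL(p\|q)=F(p)-F(q)+\tfrac12\av{(p-q)K(p-q)},
\]
so KL is symmetric. Insert the densities $p_a$ of Proposition~\ref{prop:contact} in $\Pi_l\log p=w_l\Pi_lp$ and compare the terms of order $\|a\|^l$. This gives $w_l=B_l/A_l$, the eigenvalue of $\Lambda$, for every $l\ge1$.
\end{proof}

\section{Construction of the nonsmooth families}

We work with continuous functions of $(t,\theta)\in[0,r]\times[0,\pi]$, where $t=\|a\|$ and $\theta$ is the angle between $a$ and $x$. Averages $\av\cdot$ are taken over the sphere at fixed $t$. Let $\phi_l(\theta)$ be the orthonormal zonal harmonics. A \emph{polynomial with spectrum in} $S\subset\mathbb N_0$ is a finite sum $\sum_{l\in S}c_l(t)\phi_l(\theta)$ with continuous coefficients.

\subsection{Oscillations with a narrow spectrum}

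\begin{lemma}
\label{lem:band}
Let $A(t,\theta)$ be continuous and zero for $\theta$ near $0$ and $\pi$, and let $\varepsilon>0$. There is $L$ such that, for all large $N$, the function $A\cos N\theta$ is uniformly within $\varepsilon$ of a polynomial with spectrum in $[N-L,N+L]$.
\end{lemma}

\begin{proof}
Let $\nu=(D-2)/2$. The functions $\phi_N\sin^\nu\theta$ are uniformly bounded, and they equal $c\cos(N\theta+\nu(\theta-\pi/2))+o(1)$ uniformly on compact subsets of $(0,\pi)$, with $c>0$ \citep[Theorems~7.32.2 and~8.21.8]{Szego}. On $(0,\pi)$, the function $\cos N\theta$ is a combination of these cosines for $N$ and $N+1$, with continuous coefficients independent of $N$. Hence
\[
A\cos N\theta=f_0\phi_N+f_1\phi_{N+1}+o(1)
\]
uniformly, where $f_0,f_1$ are fixed continuous functions vanishing near the poles. By the Weierstrass theorem applied to $f_i/\sin^{2D}\theta$, each $f_i$ differs from a polynomial in $(t,\cos\theta)$ by an arbitrarily small multiple of $\sin^{2D}\theta$. Replacing $f_i$ by that polynomial causes an error that is small uniformly in $N$. The three-term recurrence then bounds the spectrum.
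\end{proof}

\subsection{One correction step}

Fix $k\ge2$. A pair of polynomials $(P,G)$ with $P>0$ is \emph{admissible} if $\Pi_lP=\Pi_lq_a$ for $l\le4k$, $\Pi_{4k+1}P=0$, and for each $l\ge1$ the points $(\av{P\phi_l},\av{G\phi_l})$, $0\le t\le r$, lie on one line through the origin. Its two errors are
\[
d=\log P-G,\qquad E=2\av{P\log P}-\av{(P-1)G}.
\]

\begin{lemma}
\label{lem:step}
There is an absolute constant $C$ such that the following holds for all $0<\sigma\le1/C$. Let $(P,G)$ be admissible, with $\frac12\le P\le2$, $|d|\le\sigma^2$, and $|E|\le\sigma^3/32$. Let $\chi:[0,r]\to[0,1]$ be continuous and zero for $t^k\le\sigma/3$. Then there is an admissible pair $(P',G')$, equal to $(P,G)$ for $t^k\le\sigma/4$, with
\[
|P'-P|+|G'-G|\le C\sigma,\qquad
|d'-(1-\chi^2)d|\le\tfrac18\sigma^2+C\sigma^3,\qquad
|E'-(1-\chi^2)E|\le C\sigma^4 .
\]
\end{lemma}

\begin{proof}
Let $M\ge4k+1$ bound the spectra of $P$ and $G$. Set
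\[
F=\chi^2(d+2\sigma^2)\in[0,3\sigma^2],\qquad
\eta=\frac{E}{2\av{P(d+2\sigma^2)}},\qquad|\eta|\le\frac{\sigma}{64}.
\]
Choose a continuous $\beta(\theta)\in[0,1]$ that vanishes near the poles and equals $1$ outside very small neighborhoods of them. Then $\av{(1-\beta^2)F}$ and the components of $(1-\beta^2)F$ of degree at most $M$ are uniformly as small as we wish. We may therefore assume that $\av{(1-\beta^2)F}\le\sigma^4$ and, by the Weierstrass theorem, that $|Z-(1-\beta^2)F|\le\sigma^4$ for a polynomial $Z$ with spectrum above $M$.

Take finitely many continuous $\chi_i(t,\theta)\ge0$, $i\ge1$, with $\sum_i\chi_i^2=1$ and at most four nonzero at any point. Make their supports so small that $(1+\eta)/P$ is within $\sigma^3$ of a constant $c_i$ on the support of $\chi_i$. For large $N$ put
\[
a_i=2\beta\chi_i\sqrt F,\qquad y=\sum_ia_i\cos\bigl((2i+1)N\theta\bigr).
\]
Then $|y|\le4\sqrt3\,\sigma<7\sigma$ and
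\[
\tfrac12y^2=\beta^2F+\Omega ,
\]
where $\Omega$ is a finite sum of terms $A\cos(2jN\theta)$ with $j\ge1$ and with amplitudes $A$ as in Lemma~\ref{lem:band}, independent of $N$.

By that lemma, choose polynomials $W_i$ approximating $Pa_i\cos((2i+1)N\theta)$ and $\widetilde\Omega$ approximating $\Omega$, with uniform errors adding up to at most $\sigma^4$. For large $N$ the spectra of $Z$, $\widetilde\Omega$, and the individual $W_i$ are pairwise disjoint and lie above $M$. Multiply these polynomials by a cutoff in $t$ that is $0$ for $t^k\le\sigma/4$ and $1$ for $t^k\ge\sigma/3$. This does not increase the errors. Define
\[
P'=P+\sum_iW_i,\qquad G'=G-2\sigma^2\chi^2+\sum_ic_iW_i+Z-\widetilde\Omega .
\]
The degrees $1,\ldots,M$ are unchanged. On the spectrum of $W_i$ the coefficients of $G'$ are $c_i$ times those of $P'$, and in all other new degrees the coefficients of $P'$ vanish. So the pair is admissible.

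We have $P'=P(1+y)+O(\sigma^4)$ and $\sum_ic_iW_i=(1+\eta)y+O(\sigma^4)$, with absolute constants. This gives the first estimate. It also gives
\begin{align*}
d'&=d+y-\tfrac12y^2+2\sigma^2\chi^2-(1+\eta)y-(1-\beta^2)F+\Omega+O(\sigma^3)\\
&=(1-\chi^2)d-\eta y+O(\sigma^3),
\end{align*}
and $|\eta y|\le\sigma^2/8$ proves the second. For the third, disjointness of the spectra and Taylor's formula yield
\begin{align*}
\av{(P'-1)G'}&=\av{(P-1)G}+(1+\eta)\av{Py^2}+O(\sigma^4),\\
2\av{P'\log P'}&=2\av{P\log P}+2\av{Py(1+\log P)}+\av{Py^2}-\tfrac13\av{Py^3}+O(\sigma^4).
\end{align*}
The functions $y$ and $y^3$ contain only odd multiples of the frequency $N$. By the Riemann-Lebesgue lemma, uniformly in $t$, their terms tend to zero and $\av{Py^2}\to2\av{P\beta^2F}$. For large $N$ we conclude that
\[
E'=E-2\eta\av{PF}+O(\sigma^4)=(1-\chi^2)E+O(\sigma^4).\qedhere
\]
\end{proof}

\subsection{Iteration}

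\begin{proof}[Proof of Theorem~\ref{thm:flex}]
Let $P_0$ and $G_0$ be the projections of $q_a$ and $\log q_a$ onto the degrees at most $4k$. For small $r$ this pair is admissible, by Proposition~\ref{prop:spectral} applied to $\SC$. The Taylor polynomials of order $4k$ in $a$ have degree at most $4k$ in $x$, so both truncation errors are uniformly $O(t^{4k+1})$. The pair $(q_a,\log q_a)$ has $d=0$ and $E=\KL(q_a\|1)-\KL(1\|q_a)=0$. Hence $|d_0|+|E_0|\le C_0t^{4k}$, with $C_0$ independent of small $r$.

Set $\sigma_j=2^{-j}r^k$. To pass from $(P_j,G_j)$ to $(P_{j+1},G_{j+1})$, apply Lemma~\ref{lem:step} with $\sigma=\sigma_j$ and with $\chi=1$ for $t^k\ge\sigma_j/2$. Where $\chi<1$, no earlier step has changed the pair, so $|d_j|+|E_j|\le C_0\sigma_j^4$ there. For small $r$ it follows that, everywhere,
\[
|d_{j+1}|\le\tfrac18\sigma_j^2+C\sigma_j^3+C_0\sigma_j^4\le\sigma_{j+1}^2,
\qquad
|E_{j+1}|\le(C+C_0)\sigma_j^4\le\tfrac1{32}\sigma_{j+1}^3 .
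\]
Also $P_j=1+O(r)$ uniformly in $j$. So the hypotheses of the lemma hold at every step.

The pairs converge uniformly to continuous functions $(P,G)$ with $G=\log P$, $\av P=1$, and $E=0$. The coefficients of each degree $l\ge1$ are changed at most once, so in the limit they still lie on a line. Let $p_a$ be the density defined by $P$. At a given $t$, only the steps with $\sigma_j<4t^k$ act. Hence $|P-P_0|\le8Ct^k$, and (ii) follows.

The line condition gives $\av{\Pi_lp_a\,\Pi_l\log p_b}=\av{\Pi_lp_b\,\Pi_l\log p_a}$ for $l\ge1$, whatever the directions of $a$ and $b$. Since $E=\av{P\log P}+\av{\log P}$ in the limit,
\[
\KL(p_a\|p_b)-\KL(p_b\|p_a)=E(\|a\|)-E(\|b\|)=0,
\]
which is (i).

Finally, suppose $p_a=q_b$ with $a\ne0$. Then $b$ is small because $p_a=1+O(r)$, and $b\ne0$ because $\Pi_1p_a=\Pi_1q_a\ne0$. For $l=4k+1$ we have $\Pi_lq_b=\frac{(m)_l}{l!}Z_l^b+O(\|b\|^{l+1})\ne0$ once $r$ is small, whereas $\Pi_lp_a=0$. This proves (iii).
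\end{proof}

\end{document}
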